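\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\U}{\mathcal U}
\newcommand{\tm}{\widetilde\mu}

\title{A Short Proof of the Sharp Certification Frontier\\ for Incrementality under Signal Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A privacy-preserving lift test reports an unknown fraction of the outcome signal in each experimental arm. Shekhar and Howard determined the exact band of causal effects compatible with such a report, and showed that no valid rule can decide a business threshold lying inside the band. This paper gives a shorter proof of their full theorem. Each feasible pair of retention rates is matched with an experiment whose potential outcomes are constants. The feasible pairs form a rectangle, one diagonal of which sweeps out the whole band, and the two ends of that diagonal defeat every decision rule. The proof constructs no random outcomes and no random loss process, and it needs no separate treatment of zero means. A supplementary coupling extends the impossibility statement to binary conversions observed row by row.
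\end{abstract}

\section{Introduction}

A randomized advertising experiment identifies lift when its outcomes are fully recorded. Under privacy constraints, some outcomes cannot be matched, linked, or attributed, and the retained share is known only to lie in an interval. A small reported mean may then reflect either a weak response or heavy loss. The main result of Shekhar and Howard \citep[Theorem~5.1]{shekhar2026} describes exactly which decisions survive this ambiguity.

Their proof starts from a desired clean mean in one arm. It solves for a retention rate, treats a zero reported mean separately, builds a two-valued random outcome, and thins that outcome at random. The two arms are then combined by a Minkowski difference. Most of this construction can be avoided. If the reported mean is \(\tm\) and the retention rate is \(q\), an experiment in which every unit has outcome \(\tm/q\) already explains the report. What remains is to find the range of a monotone function on a rectangle.

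The contributions are twofold. \textbf{First}, we use this observation to prove sharpness and all three decision statements from one family of constant experiments. The only outside fact needed is the intermediate value theorem. \textbf{Second}, we show separately that the same parametrization covers binary conversions, for which all the witness experiments can share one degraded data set.

\section{Related Work}

\noindent\textbf{Incrementality under signal loss}:
The model, the band, and the theorem belong to Shekhar and Howard \citep{shekhar2026}. Their Appendix~B.1 is the only earlier proof of the theorem known to us. We use none of their results as an input.

\noindent\textbf{Misclassification and partial identification}:
Indexing an identified set by the admissible error mechanisms is an established method. Molinari \citep{molinari2008} develops it for sets of misclassification matrices. Jiang and Ding \citep[Section~4]{jiang2019} obtain sharp causal bounds by first finding the feasible sensitivities and specificities. For binary outcomes, the function \(D\) below is the formula of their Theorem~6 with perfect specificity and full compliance. We borrow this viewpoint and pair it with constant experiments.

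\noindent\textbf{Indistinguishability and three-state decisions}:
The error bound \(1/2\) is the identical-distribution case of Le Cam's two-point argument \citep{lecam1973}, which is also the argument in \citep{shekhar2026}. Bertanha and Moreira \citep{bertanha2016} study testing impossibility in general models, and Bhadane et al.\ \citep{bhadane2026} study three-outcome tests for partially identified causal queries. Our extension to binary outcomes uses the standard coupling through a common uniform variable \citep{lindvall1992}.

\section{Problem Setup}

We work in the model of \citep{shekhar2026}. The theorem concerns one segment, so the segment index is omitted. A \emph{clean world} is a randomized experiment with assignments \(A_i\in\{0,1\}\) and potential outcomes \(Y_i(1),Y_i(0)\). Its arm means and lift are
\[
\mu_a=\E[Y_i(a)],\qquad \Delta=\mu_1-\mu_0.
\]
A signal-loss mechanism has a \emph{retention pair} \(q=(q_1,q_0)\) and produces the degraded means
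\begin{equation}
\label{eq:loss}
\tm_a=q_a\mu_a,\qquad a\in\{0,1\}.
\end{equation}
The released report carries these means, possibly after suppression and noise. As in \citep[Section~3]{shekhar2026}, a cell of size \(N\) with degraded mean \(\tm\) has released total
\[
\mathbf 1\{N\ge m\}\,(N\tm+\xi),
\]
where \(m\) is the aggregation threshold and \(\xi\) is reporting noise, possibly zero. The assignment design, cell counts, threshold, and noise law are release settings that stay fixed throughout. The law of the report is therefore determined by \((\tm_1,\tm_0)\). This is the population setting of the original theorem \citep[Sections~5.1 and~7.3]{shekhar2026}. Section~\ref{sec:rows} covers reports built from sampled rows.

The analyst must decide whether \(\Delta>b\) for a business threshold \(b\).

\section{Retention Ambiguity Sets}

\begin{assumption}[Randomization and bounded outcomes]
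\label{as:bounded}
Assignment follows a known randomized design, and outcomes lie in \([0,B]\) for a known \(B>0\).
\end{assumption}

\begin{assumption}[Interval retention]
\label{as:retention}
The true mechanism lies in a known set \(\U\), whose retention pairs form the rectangle
\[
Q=[\underline q_1,\overline q_1]\times[\underline q_0,\overline q_0],
\qquad 0<\underline q_a\le\overline q_a\le1.
\]
\end{assumption}

Assumption~\ref{as:retention} spells out that the two rates vary separately. The original proof uses this when it chooses the arm means independently, and Section~\ref{sec:discussion} shows that the theorem can fail otherwise.

\noindent\textbf{Compatible worlds}:
Fix the degraded means \((\tm_1,\tm_0)\) of the true experiment. A clean world is \emph{compatible} if some mechanism in \(\U\) gives it these degraded means. A three-state rule answers certify, reject, or unresolved. It is \emph{uniformly valid} if it certifies only when every compatible world has \(\Delta>b\), and rejects only when every compatible world has \(\Delta\le b\).

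\section{Sharp Incrementality Bounds}

\subsection{The frontier from constant experiments}

The band of \citep{shekhar2026} has endpoints
\begin{equation}
\label{eq:band}
\ell=\frac{\tm_1}{\overline q_1}-\min\left\{B,\frac{\tm_0}{\underline q_0}\right\},
\qquad
u=\min\left\{B,\frac{\tm_1}{\underline q_1}\right\}-\frac{\tm_0}{\overline q_0}.
\end{equation}

\begin{theorem}[Sharp certification frontier, Shekhar and Howard]
\label{thm:frontier}
Under Assumptions~\ref{as:bounded} and~\ref{as:retention}, a number \(\delta\) is the lift of a compatible clean world if and only if \(\delta\in[\ell,u]\). Moreover:
\begin{enumerate}
\item if \(\ell>b\), certification is valid uniformly over \(\U\);
\item if \(u\le b\), rejection is valid uniformly over \(\U\);
\item if \(\ell\le b<u\), there are two compatible worlds, each with a mechanism in \(\U\), whose reports have the same law although one has \(\Delta\le b\) and the other has \(\Delta>b\). Every rule that must either certify or not certify from the report, randomized or not, has worst-case error at least \(1/2\). Every uniformly valid three-state rule answers unresolved.
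\end{enumerate}
\end{theorem}

The proof, given in full in Appendix~\ref{app:frontier}, uses the feasible retention pairs and the lift that each one implies:
\begin{equation}
\label{eq:KD}
K=\{q\in Q:\tm_a\le Bq_a\text{ for }a=0,1\},
\qquad
D(q)=\frac{\tm_1}{q_1}-\frac{\tm_0}{q_0}.
\end{equation}
The constant outcomes \(Y_i(a)=\tm_a/q_a\) realize \(D(q)\) for each \(q\in K\). Two opposite corners of \(K\) supply both the endpoints of the band and the two worlds in item~3.

\subsection{Binary conversions and row-level reports}
\label{sec:rows}

Theorem~\ref{thm:frontier} allows any outcomes in \([0,B]\), so constants are admissible. An analyst might additionally know that outcomes are binary, or see the individual degraded rows. Neither removes the worst case. The next statement is an extension and is not used in the proof of the theorem.

\begin{proposition}[One degraded data set for the whole band]
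\label{prop:rows}
Suppose, in addition, that a mechanism with retention pair \(q\) keeps each arm-\(a\) outcome independently with probability \(q_a\) and otherwise records zero. Then every \(\delta\in[\ell,u]\) is the lift of a compatible world with outcomes in \(\{0,B\}\). These worlds can be placed on one probability space so that their degraded rows \((A_i,\widetilde Y_i(A_i))\) coincide. Consequently, item~3 holds at every sample size for any report that is a fixed function of these rows and independent noise.
\end{proposition}

Taken one at a time, these binary worlds are the witnesses used in \citep{shekhar2026}. Appendix~\ref{app:rows} couples them.

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:compare} compares the two proofs of Theorem~\ref{thm:frontier}. The savings have two sources. Constant outcomes work with any mechanism obeying Eq.~\eqref{eq:loss}, so there is no outcome distribution or loss process to design. Starting from the retention pair means that we never divide by a clean mean, so a zero report is not exceptional.

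\begin{table}[ht]
\centering
\small
\caption{\small Steps in the original proof and their counterparts here.}
\label{tab:compare}
\begin{tabular}{p{0.52\linewidth}p{0.38\linewidth}}
\toprule
Original proof \citep[Appendix~B.1]{shekhar2026} & Present proof\\
\midrule
Solve \(q=\tm/\mu\) and check that it is admissible & Not needed\\
Treat \(\tm=0\) separately & Not needed\\
Construct a two-valued random outcome & A constant\\
Construct independent thinning and find its mean & Not needed\\
Find two arm intervals and their Minkowski difference & Range of \(D\) on one rectangle\\
Apply sharpness twice to obtain opposing worlds & The same two corners for every \(b\)\\
Add the two error probabilities & Unchanged\\
\bottomrule
\end{tabular}
\end{table}

The first paragraph of the proof does not use the shape of \(Q\). It shows that the compatible lifts are \(D(K)\) for any set \(Q\subseteq(0,1]^2\) of retention pairs. For example, take \(B=1\) and the means \((\tm_1,\tm_0)=(0.12,0.08)\) from \citep[Appendix~A.1]{shekhar2026}. If the rates vary separately in \([1/2,1]\), the band is \([-0.04,0.16]\). If the only loss is a linkability factor shared by both arms, so that \(q_1=q_0\in[1/2,1]\), then \(D(q)=0.04/q_1\) and the compatible lifts are \([0.04,0.08]\). The threshold \(b=0\) is unresolved in the first case and certified in the second.

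\section{Limitations and Future Work}

The original proof is already elementary, and the gain here consists of removing constructions and cases from it. The paper does not revisit the sample-complexity or minimax results of \citep{shekhar2026}. Proposition~\ref{prop:rows} is a worst-case statement. A particular nonbinary distribution of rows may reveal more about retention than its mean does, and sharp bounds given that whole distribution are a separate question.

\section{Conclusion}

Experiments with constant potential outcomes suffice to establish the certification frontier. One diagonal of the feasible retention rectangle produces every compatible lift while leaving the law of the report unchanged, which gives both the sharp band and the impossibility of deciding inside it.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:frontier}}
\label{app:frontier}

\begin{proof}
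Let \(K\) and \(D\) be as in Eq.~\eqref{eq:KD}. A world that is compatible through a retention pair \(q\) has \(\mu_a=\tm_a/q_a\le B\), so \(q\in K\) and \(\Delta=D(q)\). Conversely, for \(q\in K\), let \(W_q\) be the world with the given design and constant outcomes
\[
Y_i(a)=\tm_a/q_a\in[0,B],
\]
paired with a mechanism in \(\U\) whose retention pair is \(q\). Its lift is \(D(q)\), and by Eq.~\eqref{eq:loss} its degraded means are \((\tm_1,\tm_0)\). Hence the set of compatible lifts is \(D(K)\).

The set \(K\) is the rectangle \([c_1,\overline q_1]\times[c_0,\overline q_0]\) with \(c_a=\max\{\underline q_a,\tm_a/B\}\), and it is nonempty because it contains the true pair. We have \(\tm_a/c_a=\min\{B,\tm_a/\underline q_a\}\), since both sides equal \(\tm_a/\underline q_a\) if \(\tm_a\le B\underline q_a\) and equal \(B\) otherwise. The function \(D\) is nonincreasing in \(q_1\) and nondecreasing in \(q_0\), so its minimum and maximum on \(K\) are
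\[
D(\overline q_1,c_0)=\ell,
\qquad
D(c_1,\overline q_0)=u.
\]
By continuity it takes every intermediate value on the diagonal joining these corners. Thus \(D(K)=[\ell,u]\), which proves sharpness and items~1 and~2.

If \(\ell\le b<u\), certification is wrong in \(W_{(\overline q_1,c_0)}\) and rejection is wrong in \(W_{(c_1,\overline q_0)}\), so a uniformly valid rule can do neither. These two worlds have the same degraded means and hence the same report law. A binary rule therefore certifies with the same probability \(p\) in both. Its error probabilities are \(p\) and \(1-p\), and one of them is at least \(1/2\).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rows}}
\label{app:rows}

\begin{proof}
Let the \(V_{i,a}\) be independent and uniform on \([0,B]\), and independent of the assignments. For \(q\in K\), set
\[
Y_i(a)=B\,\mathbf 1\{V_{i,a}<\tm_a/q_a\},
\qquad
\widetilde Y_i(a)=B\,\mathbf 1\{V_{i,a}<\tm_a\}.
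\]
Since \(0\le\tm_a\le\tm_a/q_a\le B\), these variables have means \(\tm_a/q_a\) and \(\tm_a\), and they satisfy
\[
\widetilde Y_i(a)\le Y_i(a),
\qquad
\Pbb\{\widetilde Y_i(a)=B\}=q_a\,\Pbb\{Y_i(a)=B\}.
\]
So zeros stay zero and conversions are kept with probability \(q_a\), independently across units and arms. This is the joint law produced by the stated mechanism. The world is therefore compatible, and its lift \(D(q)\) ranges over \([\ell,u]\) as \(q\) ranges over \(K\).

The formula for \(\widetilde Y_i(a)\) does not involve \(q\). Using the same assignments and reporting noise for every \(q\) makes the rows, and hence the reports, identical. The last paragraph of Appendix~\ref{app:frontier} now applies to the binary worlds at the two corners.
\end{proof}

\end{document}
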